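# Usher: A Differentially-Private Cache with Near-Optimal Refusals under Relaxed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially-private (DP) database with a fixed budget may have to turn queries away, and a cache exists to make this rare. We ask how close an online cache can come to the fewest refusals possible. We present *Usher*, an $(\epsilon,\delta)$-DP cache for adaptively chosen linear queries. With probability $1-\beta$, at all times, Usher has refused at most $1+\eta$ times as many queries as any offline mechanism with the same $\epsilon,\delta,\beta$ refuses in expectation on its worst-case database. The offline mechanism knows the workload and may choose its refusals based on the data. In exchange, Usher's error tolerance is larger by a factor $O(\Lambda^{11/2}/\sqrt\eta)$. Here $\Lambda$ is logarithmic in the domain size, the number of queries $k$, the database size $n$, and $1/(\beta\delta)$. The result holds for $\epsilon\le1$, every $n\ge2/\epsilon$, and positive $\beta,\delta$ below roughly $\eta/(n\log^2k)$.

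We prove that the factor $1/\sqrt\eta$ is necessary for adaptive analysts, up to logarithms. We also prove, using locally decodable codes, that no cache with a polylogarithmic loss in accuracy can approximate the number of *answered* queries within a polylogarithmic factor, even on workloads fixed in advance.

## 1 Introduction

Imagine a health agency that opens a DP query service with a fixed privacy budget. On the first day, a faulty script submits a long run of unrelated queries. The service answers them until the budget is gone. The next day, hospitals start refreshing a dashboard built from ten queries, and every refresh is refused. An administrator who could see the future would have rejected the script, paid for the ten queries once, and served them indefinitely.

Turbo [1] proposed caching as the remedy for budget exhaustion. Its stated objective is to increase the number of linear queries answered accurately under a fixed privacy guarantee. It combines an exact-match cache, private multiplicative weights (PMW) [2], and a tree over time partitions, and it outperforms natural baselines in experiments. Its theorems concern privacy, accuracy and convergence. They leave open how many queries the best possible design would serve, and whether an online cache can come close.

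Recent theory compares online and offline mechanisms by their *error* when every query must be answered [3, 4]. That comparison does not settle the agency's problem. The script makes the full workload expensive even offline, so the error guarantee becomes weak for everyone. The system has to decide which queries deserve budget. This is difficult because a query has no fixed cost: its cost depends on which other queries are answered, and on the data.

We study this problem in the style of the competitive analysis of paging [8], in which the online algorithm is given somewhat more resources than the offline one. We make three contributions.

First, we give a cache whose refusals are within a factor $1+\eta$ of the offline optimum, when its tolerance is relaxed by a polylogarithmic factor times $1/\sqrt\eta$ (Theorem 1). The optimum ranges over all DP mechanisms, each judged on its worst-case database. The theorem covers adaptive analysts and small as well as large databases. It requires $\epsilon\le1$, $n\ge2/\epsilon$, and small positive $\beta,\delta$.

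Second, we show that this dependence on $\eta$ is optimal for adaptive analysts, up to logarithms (Theorem 3).

Third, we show why the guarantee must count refusals. Some fixed workloads force every online cache to answer $2^{\Omega((\log k)^{1/3})}$ times fewer queries than an offline mechanism, even when its tolerance is relaxed by that same factor (Theorem 4).

## 2 Background

**Threat model.** A trusted engine holds the database. Untrusted analysts, who may collude, submit up to $k$ queries. Each query may depend on all earlier responses, including refusals.

**Differential privacy.** A database is a histogram $x\in\mathbb N^{\mathcal X}$ with $\|x\|_1\le n$, over a domain of size $N$. Neighboring databases differ by adding or removing one record. A mechanism is $(\epsilon,\delta)$-DP [21] if, for all analysts, neighbors $x,x'$ and sets $E$ of transcripts, $\Pr_x[E]\le e^\epsilon\Pr_{x'}[E]+\delta$.

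**Queries.** A linear query is a vector $q\in\mathbb R^{\mathcal X}$, with true answer $q\cdot x$. We divide each query by its requested error tolerance, so all tolerances equal 1. The original tolerances may differ. A response is a number or a refusal. An output is *$\alpha$-accurate* if all its numbers are within $\alpha$ of the true answers.

**The offline optimum.** A *plan* for $q_1,\dots,q_t$ is an $(\epsilon,\delta)$-DP mechanism that responds to all these queries at once and, on every database, is 1-accurate with probability at least $1-\beta$. Define

$$\mathrm{opt}_t=\inf_{\text{plans }M}\ \max_{x}\ \mathbb E[\text{number of refusals by }M(x)].$$

Plans have unlimited computation, and the set they refuse may depend on the data. For adaptive analysts, $\mathrm{opt}_t$ is evaluated in hindsight on the queries actually asked. We write $\mathrm{ref}_t$ for the number of refusals by the online cache among the first $t$ queries.

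## 3 Usher Overview

### 3.1 Design Goals

- **(G1)** *Privacy:* the whole interaction is $(\epsilon,\delta)$-DP.
- **(G2)** *Accuracy:* the output is $\alpha$-accurate, for a small factor $\alpha$.
- **(G3)** *Few refusals:* $\mathrm{ref}_t\le(1+\eta)\,\mathrm{opt}_t$ for every $t\le k$.

### 3.2 Use Cases

**Non-partitioned databases** fit the model directly.

**Partitioned databases** fit by making the partition index an attribute in $\mathcal X$. Plans may then use parallel composition, trees of windows, or any other structure, and (G3) compares Usher with all of them.

**Append-only streams** with known bounds $N,n$ also fit. Usher reads $x_j$ only after some query has had a nonzero entry at $j$, so a partition need not exist until it is queried.

### 3.3 Architecture

Usher has two caching objects and an admission rule. The *measurement cache* stores noisy linear measurements and answers the part of a query that they explain. The *residual histogram* is a PMW that predicts the remaining part. The *admission rule* buys measurements for a query until the remaining part is small. It refuses the query if a spending allowance runs out first.

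Purchases made for a refused query are kept, so recurring kinds of queries become affordable. The main step of the analysis shows that nearly all of Usher's spending goes to queries that a plan must also refuse.

## 4 Detailed Design

### 4.1 Notation

Let $K=2+\ln(k+1)$ and $\Lambda=\ln\frac{16Nkn}{\beta\delta}$. Let $c_0,c_1>0$ be sufficiently small absolute constants. We assume

$$\epsilon,\eta\in(0,1],\qquad n\ge 2/\epsilon,\qquad \beta,\delta>0,\qquad \beta+\delta\le \frac{c_0\,\eta}{nK^2}.\tag{1}$$

The admission rule uses

$$h=\lceil\epsilon n\rceil,\qquad \rho=1/h,\qquad G=1+\log_2(NK),\qquad \zeta=\frac{c_1\sqrt\eta}{K^{3/2}\ln(24K/\eta)}.$$

The noise parameters are

$$\lambda=\frac{2\ln(2/\delta)}\epsilon,\quad b=10\lambda G,\quad \theta=4b\Lambda,\quad L=\lceil\Lambda\rceil+2,\quad \sigma^2=\frac{2\lambda LG}\epsilon,\quad \omega^2=800\sigma^2\Lambda.$$

### 4.2 Running Example

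Return to the agency. Usher tracks its total spending $\Psi$ and lets each query raise $e^\Psi$ by at most 1. After $i$ script queries have used up their allowances, the next can spend only about $1/i$. The whole script therefore costs a logarithmic amount. The dashboard queries may be refused at first, but their purchases accumulate until they are served.

### 4.3 Admission

**State.** Usher keeps a positive semidefinite (PSD) $N\times N$ matrix $X$, initially 0, which records the measurements bought. Each domain element $j$ has a *load* $\ell_j$, equal to $X_{jj}$ plus the charges made in step 5 below. The loads determine prices $P$, and the prices determine a matrix $Z$:

$$P=\operatorname{diag}\big(2^{\lfloor\ell_j\rfloor}/N\big),\qquad Z=X+\rho P^{-1}.$$

A vector $v$ is *covered* if $v^\top Z^{-1}v\le1$.

**Purchases.** To buy measurements for $v$, put $B=P^{1/2}ZP^{1/2}$ and increase a parameter $y$ continuously from 0, setting

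$$B(y)=\big(B^2+y\,P^{1/2}vv^\top P^{1/2}\big)^{1/2},\qquad X(y)=P^{-1/2}B(y)P^{-1/2}-\rho P^{-1}.$$

When a load reaches the next integer, its price doubles and the process restarts from the current $X$. The matrix square root is operator monotone, so $X$ only grows in the PSD order. Spending starts at $\Psi=0$ and accrues as $d\Psi=\operatorname{tr}(P\,dX)=d\operatorname{tr}B(y)$. Since $ZPZ=XPX+2\rho X+\rho^2P^{-1}$, between price changes we have

$$\frac{d}{dy}(XPX+2\rho X)=vv^\top,\qquad \frac{d\Psi}{dy}=\tfrac12\,v^\top Z^{-1}v.\tag{2}$$

The second rate exceeds $1/2$ while $v$ is uncovered, so a purchase with a finite allowance terminates.

### 4.4 Residual Histogram

Usher keeps weights $w_j$, initially 1, on $\mathcal X$ and on one dummy element where all queries vanish. Its histogram is $\hat x=nw/\|w\|_1$.

**Algorithm 1: handling a query $q$.**

1. If $\|q\|_\infty>4\epsilon$, refuse. Otherwise set $v=\zeta q/(4\epsilon)$.
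2. While $v$ is uncovered, buy measurements for $v$. If $e^\Psi$ has grown by 1 since $q$ arrived and $v$ is still uncovered, stop and refuse.
3. Set $u=Z^{-1}v$ and $r=\rho P^{-1}u$, so that $v=Xu+r$.
4. *Test:* draw $o\in\{-1,0,1\}$ with probability proportional to $\exp\big((o\,r\cdot(x-\hat x)-\theta|o|)/b\big)$.
5. *Miss* ($o\ne0$): for each $j$, multiply $w_j$ by $1+o\,r_j/(4G)$ and add $r_j^2/(4G)$ to $\ell_j$. If this is the $h$-th miss overall, shut down. Otherwise go to step 2.
6. *Hit* ($o=0$): answer $\frac{4\epsilon}\zeta\big(\mathrm{Read}(u)+r\cdot\hat x\big)$.

### 4.5 Measurement Cache

$\mathrm{Read}(u)$ estimates $(Xu)\cdot x$. Adaptive analysts could learn the noise in one set of measurements and align their queries with it. Usher therefore keeps $L$ noisy copies $\mu^1,\dots,\mu^L$, and uses each copy to correct the previous one. A read has three steps.

1. Let $\Delta$ be the growth of $X$ since the previous read. Append the rows of $\Delta^{1/2}$ to a matrix $R$, so that $R^\top R=X$. Append $\Delta^{1/2}x+\mathcal N(0,\sigma^2I)$ to each $\mu^l$, with independent noise.
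2. Set $a=Ru$. While some $l<L$ has $|a\cdot(\mu^l-\mu^{l+1})|>\omega$, take the least such $l$ and subtract $\omega\operatorname{sign}(a\cdot(\mu^l-\mu^{l+1}))\,a$ from $\mu^l$. We call this a *correction at level $l$*.
3. Return $a\cdot\mu^1$.

**Guarantees.** Appendix A proves the following theorem.

**Theorem 1.** *Assume (1). Usher satisfies (G1). For every database and all adaptive analysts, with probability at least $1-\beta$ it satisfies both (G2) and (G3), with*

$$\alpha=O\!\left(\frac{\Lambda^3K^{3/2}\ln(24K/\eta)}{\sqrt\eta}\right)=O\!\left(\frac{\Lambda^{11/2}}{\sqrt\eta}\right).$$

In particular, if a plan can answer the whole workload, Usher refuses nothing. If a plan answers a fraction $\phi$ of it in expectation on every database, Usher answers a fraction at least $\phi-\eta$.

## 5 Evaluation

Our evaluation is analytical. The proofs are in Appendix A.

*Question 1: Can an attacker starve the other analysts?* Only by sending at least $1/\eta$ queries for each refusal caused. Usher does not need to know who sent which query.

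**Corollary 2.** *On the event of Theorem 1, the following holds for every $t$ and every subset $S$ of the first $t$ queries that has a plan without refusals. Usher refuses at most $\eta(t-|S|)$ queries of $S$.*

*Question 2: Is the factor $1/\sqrt\eta$ necessary?* For adaptive analysts it is, up to logarithms.

**Theorem 3.** *For every $\eta\in(0,1]$ there are parameters satisfying (1), with $\Lambda=O(\log(2/\eta))$, for which the following holds. Any cache that satisfies (G1), and satisfies (G2) and (G3) with probability $1-\beta$ for all databases and adaptive analysts, has $\alpha=\Omega(1/(\Lambda\sqrt\eta))$.*

*Question 3: Can a cache approximate the number of answered queries instead?* This would be a stronger guarantee when even the best plan refuses almost everything. It is impossible with polylogarithmic losses.

**Theorem 4.** *For infinitely many $k$ there are $N\le4k$, a factor $\xi=2^{\Omega((\log k)^{1/3})}$ and an integer $A\ge1$ with the following property. Let $\epsilon=1$, $n=N$ and $\beta=\delta=(Nk)^{-3}$. Consider any online $(\epsilon,\delta)$-DP cache that is $\xi$-accurate with probability $1-\beta$ on every database and fixed workload. There is a fixed workload of $k$ queries for which a plan answers $A$ queries on every database, while on some database the cache answers at most $A/\xi$ in expectation.*

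## 6 Discussion

Usher shows what caching can achieve in principle, and we have not implemented it. Its logarithmic factors are large, its state includes an $N\times N$ matrix, and we assume exact real arithmetic.

The comparison is with a plan's worst-case database. We do not compare with the plan's refusals on the database actually stored. We also do not treat pure DP, or plans whose failure probability exceeds the bound in (1).

For fixed workloads, the best dependence on $\eta$ remains open. Applying Theorem 4 with $\eta=A/(2k)$ rules out $\alpha=\operatorname{poly}(\Lambda)$ uniformly in $\eta$. It does not rule out a subpolynomial dependence on $1/\eta$.

## 7 Related Work

**DP caches and schedulers.** Turbo [1] and CacheDP [16] reuse earlier answers, and LAPRAS [19] uses predictions of the workload. Other work allocates a budget among competing requests [17, 18]. To our knowledge, none of these bounds its refusals against all offline DP mechanisms.

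**Competitive error.** Factorization mechanisms are nearly optimal offline for large databases [5, 7]. Following the separations of Bun, Steinke and Ullman [22], Nikolov, Tang and Ullman [3] matched these mechanisms online up to logarithms, for non-adaptive queries. Nikolov and Tang [4] extended this to adaptive queries. These two papers are the closest to ours. Both answer every query, and their polylogarithmic comparison with arbitrary mechanisms needs large databases. For maximum error on small databases, [6] left the offline problem open, and [3] obtained an online bound with a polynomial gap. Under (1), the case $\mathrm{opt}_t=0$ of Theorem 1 covers that regime. Our main concern is $\mathrm{opt}_t>0$, where the cache must also choose what to answer.

**Borrowed techniques.** Viewing an online factorization as a growing PSD matrix is due to [3]. Our square-root rule adapts full-matrix AdaGrad [11]. Exponential prices come from online routing [9], and the objective of minimizing rejections from [10]. The histogram update is the Prod rule [12]. Charging individuals only for failed tests follows [13, 14, 4]. The task solved by Read was first solved in [4], with a different layered construction; we include our own version to keep the proofs self-contained. Lemma 8 is in the spirit of the lower bounds in [5, 7], but allows the answered set to depend on the data. Theorem 4 uses the standard local decoder of Reed–Muller codes (see [20] for locally decodable codes).

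## 8 Conclusion

Under assumption (1), an online DP cache can refuse almost as few queries as the best offline mechanism. For fixed $\eta$, the price is a polylogarithmic loss in accuracy. The design prices domain elements by their load, gives each query a shrinking allowance, and keeps what it buys for the queries it refuses.

## A Theorems and proofs

### A.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The factorization norm $\gamma_2(Q)$ is the least value of $\max_i\|f_i\|\max_j\|g_j\|$ over Euclidean vectors with $Q_{ij}=\langle f_i,g_j\rangle$. It cannot increase on passing to a submatrix, and it is 0 for an empty matrix. We use three standard facts.

**(F1)** If $0\prec C\preceq C'$, then $C^{-1/2}\succeq C'^{-1/2}$. Also, $\frac d{dy}\operatorname{tr}(C+yaa^\top)^{1/2}=\frac12a^\top(C+yaa^\top)^{-1/2}a$.

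**(F2)** For diagonal $D_1,D_2$, we have $\|D_1QD_2\|_*\le\gamma_2(Q)\|D_1\|_F\|D_2\|_F$. Hence an $a\times N'$ matrix with $QQ^\top\succeq s^2N'I$ has $\gamma_2(Q)\ge s\sqrt a$.

**(F3)** Independent random PSD matrices $W_j$ of dimension at most $k$ and norm at most 1 satisfy $\mathbb E\|\sum W_j\|\le(e-1)\|\sum\mathbb EW_j\|+\ln k$ [15, Theorem 5.1.1].

### A.2 Privacy

**Lemma 5.** *On every run, $\Psi\le K-2$, $\operatorname{tr}P\le K$ and $\ell_j\le G$. At every test, $u^\top Xu\le1$ and $r_j^2\le4G$. In particular, $X_{jj}\le G$ and $\sum_{\text{misses}}r_j^2\le4G^2$.*

*Proof.* Each query raises $e^\Psi$ by at most 1, so $\Psi\le\ln(k+1)=K-2$. At a test,

$$u^\top Xu+r^\top Pr/\rho=v^\top Z^{-1}v\le1.$$

Let $\Phi=\frac1N\sum_j\int_0^{\ell_j}2^{\lfloor s\rfloor}ds$. Then $\Phi\ge\operatorname{tr}P-1$, and purchases raise $\Phi$ and $\Psi$ equally.

We proceed by induction over the run. If all loads are at most $G$ at a test, then

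$$|r_j|\le|v_j|+\sqrt{X_{jj}\,u^\top Xu}\le1+\sqrt G\le2\sqrt G.$$

A miss therefore raises each load by at most 1, and raises $\Phi$ by at most $2r^\top Pr/(4G)\le\rho$. There are at most $h$ misses, so $\Phi\le\Psi+1\le K-1$. This gives $\operatorname{tr}P\le K$. Hence $2^{\lfloor\ell_j\rfloor}\le NK$ and $\ell_j\le G$. ∎

*Proof of (G1).* Fix the analysts' coins and neighbors $x,x'$ that differ at $j$. Reveal all test outcomes and noisy measurements. These determine everything the analysts see. The privacy loss is the log-likelihood ratio of this transcript under $x$ and $x'$. It is a sum of one term per test or measurement, and we bound each term conditionally on the past.

At a test, let $\pi_o$ be the outcome probabilities under $x$, and let $s=r\cdot(x'-x)/b$. Lemma 5 gives $\lambda|s|\le1/5$. The loss is $\ln C-os$, where $C=\sum_o\pi_oe^{os}$. Using $1+z\le e^z$,

$$\mathbb E\,e^{\lambda(\ln C-os)-5\lambda^2s^2|o|}\le\exp\Big(\sum_{o=\pm1}\pi_o\big[\lambda(e^{os}-1)+e^{-\lambda os-5\lambda^2s^2}-1\big]\Big).$$

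We have $|\lambda os+5\lambda^2s^2|\le2\lambda|s|$, $\lambda\ge1$, and $e^z\le1+z+z^2$ for $|z|\le1$. Each bracket is thus at most $\lambda s^2-5\lambda^2s^2+4\lambda^2s^2\le0$. Define the charge of this test to be $5\lambda^2s^2|o|$.

At a read, the $L$ Gaussian measurements satisfy $\mathbb E\,e^{\lambda\cdot\mathrm{loss}}=\exp(\lambda(\lambda+1)L\Delta_{jj}/(2\sigma^2))$. Define their charge to be $\lambda^2L\Delta_{jj}/\sigma^2$.

It follows that $\exp(\lambda\cdot\mathrm{loss}-\mathrm{charges})$ is a supermartingale. By Lemma 5, the total charge on every transcript is at most

$$20\lambda^2G^2/b^2+\lambda^2LG/\sigma^2=1/5+\lambda\epsilon/2.$$

So $\Pr_x[\mathrm{loss}>\epsilon]\le e^{1/5-\lambda\epsilon/2}\le\delta$, which implies $(\epsilon,\delta)$-DP. ∎

### A.3 Accuracy

**Lemma 6.** *With probability at least $1-\beta/2$, Usher never shuts down and every hit has $|r\cdot(x-\hat x)|\le3\theta/2$.*

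*Proof.* Write $d=r\cdot(x-\hat x)$. Call a test misleading if it gives a hit with $|d|>3\theta/2$, or a miss with $od<\theta/2$. Each test is misleading with conditional probability at most $3e^{-\theta/(2b)}=3e^{-2\Lambda}$. There are at most $k+h\le k+n$ tests, so none is misleading with probability at least $1-\beta/2$.

A miss raises $\ln\|w\|_1$ by at most $o\,r\cdot\hat x/(4Gn)$. Since $|r_j|/(4G)\le1/2$, it raises $\ln w_j$ by at least $or_j/(4G)-r_j^2/(4G)^2$. From $w_j\le\|w\|_1$ and Lemma 5,

$$\sum_{\text{misses}}o\,(r_j-r\cdot\hat x/n)\le4G\ln(N+1)+G\le5G\Lambda.$$

Multiply by $x_j$ and sum over $j$, giving the dummy element mass $n-\|x\|_1$. This yields $\sum_{\text{misses}}od\le5nG\Lambda$. Each term is at least $\theta/2=20\lambda G\Lambda$. So the number of misses is at most $n/(4\lambda)<h$. ∎

**Lemma 7.** *With probability at least $1-\beta/2$, every read satisfies $|\mathrm{Read}(u)-(Xu)\cdot x|\le L\omega$.*

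*Proof.* Fix the database, the analysts' coins and the coins of the tests. Draw all the noise of copy $l$ in advance, as a vector $z^l\in\mathbb R^{Nk}$. Pad each $\mu^l$ with its unused noise and each read vector $a$ with zeros. By Lemma 5, $\|a\|\le1$. Let $F_l$ count the corrections at level $l$, so that $F_L=0$.

The difference $\mu^l-\mu^{l+1}$ starts at $d^l=z^l-z^{l+1}$ and changes only through corrections. A correction at level $l$ lowers its squared norm by at least $\omega^2$. A correction at level $l+1$ happens only when $|a\cdot(\mu^l-\mu^{l+1})|\le\omega$, so it raises the squared norm by at most $3\omega^2$. If $V^l$ is the total change in the difference, then

$$\omega^2(F_l-3F_{l+1})\le\|d^l\|^2-\|d^l+V^l\|^2\le\big(d^l\cdot V^l/\|V^l\|\big)^2\le\|d^l\|^2,\tag{3}$$

where the third expression is 0 if $V^l=0$. This holds at all times. By downward induction on $l$, every $F_l$ is finite.

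Let $2\le l\le L$. Given $z^1,\dots,z^{l-1}$ and the list of corrections at level $l-1$, each recorded by its read index and sign, we can replay the whole interaction. Indeed, lower levels have priority and consult only the first $l-1$ copies, and the returned value uses only $\mu^1$.

For $2\le l<L$, record the corrections at levels $l-1,l,l+1$ as a word of length $f=F_{l-1}+F_l+F_{l+1}$ over $6k$ letters. This word and $z^1,\dots,z^{l-1}$ determine $V^l$. For each fixed word, the replayed vector $V^l$ is independent of $d^l\sim\mathcal N(0,2\sigma^2I)$. The third expression in (3) therefore exceeds $8\sigma^2\Lambda(f+1)$ with probability at most $2e^{-2\Lambda(f+1)}$. A union bound over all words shows that, except with probability $4e^{-2\Lambda}$ per level,

$$F_l-3F_{l+1}\le(F_{l-1}+F_l+F_{l+1}+1)/100.$$

If $F_{l+1}\le F_l/10$, this gives $F_l\le(F_{l-1}+1)/68$. As the counts are integers, $F_l\le F_{l-1}/10$. Starting from $F_L=0$, we obtain this inequality for all $l\ge2$.

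By Markov's inequality, $\|d^1\|^2\le2\sigma^2Nke^\Lambda$ except with probability $e^{-\Lambda}$. Then (3) gives $F_1<e^{2\Lambda}\le10^{L-2}$, and so $F_{L-1}=0$.

The actual read vectors therefore coincide with those of the replay from $z^1,\dots,z^{L-1}$ with an empty list. The replayed vectors are independent of $z^L$, so they all satisfy $|a\cdot z^L|\le\omega$, except with probability $2ke^{-400\Lambda}$. When a read ends, $|a\cdot(\mu^1-\mu^L)|\le(L-1)\omega$ and $a\cdot\mu^L=(Xu)\cdot x+a\cdot z^L$. The failure probabilities sum to at most $4e^{-\Lambda}\le\beta/2$. ∎

*Proof of (G2).* On the events of Lemmas 6 and 7, every answer has error at most $\frac{4\epsilon}\zeta(3\theta/2+L\omega)=O(\Lambda^3/\zeta)$. This is the first bound in Theorem 1. The second follows from $K=O(\Lambda)$ and $\eta\ge\beta$. ∎

### A.4 What a private mechanism can answer

Let $m=\lfloor1/\epsilon\rfloor>1/(2\epsilon)$ and $\beta'=\beta+\delta/\epsilon$. The next lemma needs only $\epsilon\le1$ and $n\ge2/\epsilon$.

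**Lemma 8.** *Let $M$ be an $(\epsilon,\delta)$-DP mechanism that outputs a list of queries with answers. Suppose that on every database it is $\tau$-accurate with probability at least $1-\beta$.*

*(a) For every $U\subseteq\mathcal X$ there is a distribution $\mathcal D_U$ on databases of size at most $n-m$, independent of $M$, with the following property. With probability $1-O(|U|\beta')$ over $x\sim\mathcal D_U$ and $M(x)$, the matrix of answered queries, restricted to the columns $U$, has*

$$\gamma_2=O\big(\tau\epsilon\sqrt{1+|U|/(\epsilon n)}\big).$$

*(b) If $\|q\|_\infty>4\epsilon\tau$, then on any database of size at most $n-m$, $M$ answers $q$ with probability $O(\beta')$.*

*Proof.* By group privacy, databases at distance at most $2m$ satisfy

$$\Pr_x[E]\le e^2\Pr_{x'}[E]+2e^2\delta/\epsilon.\tag{4}$$

For (b), form $x'$ by adding $m$ records at an element $j$ with $|q_j|>4\epsilon\tau$. No answer to $q$ is accurate for both $x$ and $x'$. By (4), $M(x)$ answers $q$ accurately with probability $O(\beta')$. It answers inaccurately with probability at most $\beta$.

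For (a), the case $U=\emptyset$ is trivial. Otherwise let $g=\lfloor n/m\rfloor-1\ge\epsilon n/3$, and split $U$ into at most $g$ groups of size at most $T=\lceil|U|/g\rceil$. Let $\Omega$ be the set of databases supported on $U$ that hold, in each group, either no records or $m$ records at a single element. Let $\mathcal D_U$ be uniform on $\Omega$.

Let $\varphi_x(O)$ be the density of output $O$ under $M(x)$, with respect to a common dominating measure, set to zero when $O$ is inaccurate for $x$. Suppose $x,x'\in\Omega$ differ in one group, and let $E=\{O:\varphi_{x'}(O)<\varphi_x(O)/(2e^2)\}$. By (4),

$$\int_E\varphi_x\le e^2\Big(\int_E\varphi_{x'}+\beta\Big)+\frac{2e^2\delta}\epsilon\le\frac12\int_E\varphi_x+O(\beta').$$

Hence $\int_E\varphi_x=O(\beta')$.

Fix $j\in U$. For $x\in\Omega$, define $x^0$ by emptying the group of $j$, and define $x^1$ by adding $m$ records at $j$ to $x^0$. Call $x$ *$j$-stable for $O$* if $\varphi_{x^0}(O)$ and $\varphi_{x^1}(O)$ are both at least $\varphi_x(O)/(2e^2)$. Let $\nu$ be the distribution on $\Omega$ proportional to $\varphi_x(O)$.

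The unstable pairs $(x,O)$ have total mass $O(\beta')$ under $\varphi_x(O)/|\Omega|$. Apply Markov's inequality and a union bound over $j$, and add $\beta$ for inaccurate outputs. With probability $1-O(|U|\beta')$, the distribution $\nu$ is defined and, for every $j\in U$, gives mass at least $1/2$ to the $j$-stable databases. Fix such an output.

For each pair $(x^0,x^1)$ associated with $j$, put $\psi=\min(\nu(x^0),\nu(x^1))$. Let $D_j$ be the sum of $\psi$ over these disjoint pairs. Each pair arises from at most $T+1$ databases, so $D_j\ge1/(4e^2(T+1))$. On pairs with $\psi>0$, define

$$g_j(x^1)=\frac{\psi}{mD_j\nu(x^1)},\qquad g_j(x^0)=-\frac{\psi}{mD_j\nu(x^0)},$$

and let $g_j=0$ elsewhere. For a query $q$ with answer $a_q$, let $f_q(x)=q\cdot x-a_q$. The output is accurate for every database in the support of $\nu$. So in $L^2(\nu)$,

$$\|f_q\|\le\tau,\qquad \langle f_q,g_j\rangle=q_j,\qquad \|g_j\|^2\le\frac2{m^2D_j}=O(\epsilon^2T).$$

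This is the required factorization. ∎

### A.5 Refusals

Fix any run that has not shut down, up to the end of query $t$. For query $s$, let $c_s$ be the amount spent and $y_s$ the total increase of the purchase parameter. Let $\mathcal I=\{s:y_s>0\}$. For $S\subseteq\mathcal I$, write $c(S)$ and $y(S)$ for the sums over $S$. By (2), $y(S)\le2c(S)$.

Let $P$ denote the final prices, and let $A$ be the matrix with rows $A_s=\sqrt{y_s}\,P^{1/2}v_s$ for $s\in\mathcal I$. Put $\kappa=\eta/(24K)$.

We do not know which set a plan will answer, so we need one bound that holds for all sets at once.

**Lemma 9.** *There is a matrix $Y$ with $\|Y\|\le1$ and $\|Y\|_F^2\le Kh$ such that, for every $S\subseteq\mathcal I$,*

$$c(S)\le\kappa K+\ln(1/\kappa)\sum_{s\in S}A_s\cdot Y_s.$$

*Proof.* Let $\mathcal Y$ be the convex set of matrices satisfying the two norm bounds. We first find a suitable matrix for each fixed $S$.

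In this paragraph, $X,P,B$ denote the evolving state. Let $M_S$ be the accumulated sum $\int vv^\top dy$ over purchases for queries in $S$. Throughout the run, $XPX+2\rho X\succeq M_S$. This follows from (2), since raising $P$ only increases the left side. Therefore

$$B^2\succeq C:=P^{1/2}M_SP^{1/2}+\rho^2I.$$

The quantity $\operatorname{tr}C^{1/2}-N\rho$ starts at 0. By (F1) and (2), it grows at least as fast as $\Psi$ during purchases for $S$. It does not decrease when $P$ rises, because $P^{1/2}M_SP^{1/2}$ has the same eigenvalues as $M_S^{1/2}PM_S^{1/2}$.

So, if $d_i$ are the singular values of the row submatrix $A_S$,

$$c(S)\le\sum_i\Big(\sqrt{d_i^2+\rho^2}-\rho\Big)\le\sum_i\min(d_i,d_i^2/\rho)=:g.$$

Take the matrix with the singular vectors of $A_S$ and singular values $\frac{c(S)}g\min(1,d_i/\rho)$, and pad it with zero rows. Call it $Y^S$, with $Y^\emptyset=0$. Then

$$\sum_{s\in S}A_s\cdot Y^S_s=c(S),\qquad\|Y^S\|\le1,\qquad\|Y^S\|_F^2\le\frac{c(S)^2}{g\rho}\le Kh.$$

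Next, for $a\in[0,1]^{\mathcal I}$, let $F(a)=\max_{Y\in\mathcal Y}\sum_sa_sA_s\cdot Y_s$. For $z\in(0,1]$, let $S_z=\{s:a_s\ge z\}$. Multiplying row $s\in S_z$ of $Y^{S_z}$ by $z/a_s\le1$ keeps the matrix in $\mathcal Y$. This shows $F(a)\ge z\,c(S_z)$. Hence

$$\sum_sa_sc_s=\int_0^1c(S_z)\,dz\le\kappa K+F(a)\ln(1/\kappa).$$

By the minimax theorem on $[0,1]^{\mathcal I}\times\mathcal Y$, a single $Y$ satisfies this inequality for every $a$, with $\sum_sa_sA_s\cdot Y_s$ in place of $F(a)$. Take $a$ to be the indicator of $S$. ∎

The Frobenius bound lets us move to a set of columns small enough for Lemma 8 to be useful on databases of size $n$.

**Lemma 10.** *There is $U\subseteq\mathcal X$ with $|U|\le5Kh$ such that, for every $S\subseteq\mathcal I$,*

$$c(S)\le2\kappa K+O\Big(\ln^2(1/\kappa)\,\big(K^2\gamma_2(V_{S,U})^2+K\zeta^2\big)\Big),$$

*where $V_{S,U}$ has the rows $v_s$, $s\in S$, restricted to $U$.*

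*Proof.* Let $\pi_j=\sum_sY_{sj}^2\le1$, and put each $j$ in $U$ independently with probability $\pi_j$. Form $\tilde A,\tilde Y$ by keeping the columns in $U$ and dividing column $j$ by $\sqrt{\pi_j}$. The error $e_s=A_s\cdot Y_s-\tilde A_s\cdot\tilde Y_s$ has mean zero. Since $\|v_s\|_\infty\le\zeta$, its variance is at most $y_s\zeta^2\sum_{j:\pi_j>0}P_{jj}Y_{sj}^2/\pi_j$. Thus

$$\mathbb E|U|\le Kh,\qquad \mathbb E\sum_{j\in U}\frac{P_{jj}}{\pi_j}\le K,\qquad \mathbb E\sum_s\frac{e_s^2}{y_s}\le\zeta^2K,\qquad \mathbb E\|\tilde Y\|^2\le K.$$

The last bound is (F3): the columns of $\tilde Y$ are unit vectors and $\mathbb E\tilde Y\tilde Y^\top=YY^\top$. By Markov's inequality, some $U$ makes all four quantities at most 5 times these bounds. For this $U$ and every $S$, (F2) and Cauchy–Schwarz give

$$\sum_{s\in S}A_s\cdot Y_s\le\|\tilde Y\|\,\|\tilde A_S\|_*+\sum_{s\in S}|e_s|\le\sqrt{y(S)}\,\big(5K\gamma_2(V_{S,U})+\zeta\sqrt{5K}\big).$$

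Insert this into Lemma 9 and use $y(S)\le2c(S)$. The claim follows because $c\le a+a'\sqrt c$ implies $c\le2a+a'^2$. ∎

*Proof of (G3).* We prove (G3) for every run without a shutdown. The argument fixes the run first, so it applies to adaptive analysts.

Take $U$ from Lemma 10 and any plan $M$ for $q_1,\dots,q_t$. Run $M$ on a database drawn from $\mathcal D_U$. Let $p_s$ be the probability that it answers query $s$, and let $S$ be its answered set within $\mathcal I$.

Recall that $v_s=\zeta q_s/(4\epsilon)$ and $h\le2\epsilon n$. By Lemma 8(a), $\gamma_2(V_{S,U})=O(\zeta\sqrt K)$, except with probability $O(Kh\beta')=O(Kn(\beta+\delta))$. In the exceptional case, $c(S)\le K$. So Lemma 10 gives

$$\sum_sc_sp_s=\mathbb E\,c(S)\le2\kappa K+O\big(\zeta^2K^3\ln^2(1/\kappa)\big)+O\big(K^2n(\beta+\delta)\big)\le\frac\eta4,$$

because each of the three terms is at most $\eta/12$ when $c_0,c_1$ are small.

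Let $f_s\in[0,1]$ be the increase of $e^\Psi$ during query $s$, and let $f=\sum_sf_s$. The final value of $e^\Psi$ is $1+f$, so $f_s\le(1+f)c_s$. Therefore

$$\sum_sf_sp_s\le\frac\eta4(1+f).\tag{5}$$

Suppose Usher refused $n_1$ queries in step 1 and $n_2$ in step 2. Each query of the first kind has $p_s=O(\beta')\le\eta/2$, by Lemma 8(b) and (1). Each query of the second kind has $f_s=1$, so $f\ge n_2$. If $n_2\ge1$, then by (5) the expected number of refusals by $M$ among the queries that passed step 1 is at least

$$\sum_sf_s(1-p_s)\ge f-\frac\eta4(1+f)\ge\Big(1-\frac\eta2\Big)n_2.$$

The same lower bound on refusals is trivial if $n_2=0$. In total, $M$ refuses at least $(1-\eta/2)(n_1+n_2)\ge\mathrm{ref}_t/(1+\eta)$ queries in expectation over $\mathcal D_U$. It therefore does so on some database. Since $M$ was arbitrary, (G3) follows, and Theorem 1 is proved. ∎

*Proof of Corollary 2.* Extend the plan for $S$ by refusing the other $a=t-|S|$ queries. Then $p_s=1$ on $S$, so by Lemma 8(b) no query of $S$ is refused in step 1. Put $f(S)=\sum_{s\in S}f_s$. Inequality (5) gives $f(S)\le\frac\eta4(1+a+f(S))$, so $f(S)\le\eta(1+a)/3$. The number of refusals in $S$ is an integer at most $f(S)$. It is thus 0 if $a=0$, and at most $\eta a$ otherwise. ∎

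### A.6 Lower bounds

*Proof of Theorem 3.* Let $N$ be the power of two in $(1/(2\eta),1/\eta]$. Set $\epsilon=1$, $n=2N$, $k=3N^2$ and $\beta=\delta=c_0\eta/(2nK^2)$. Consider the rows of an $N\times N$ Hadamard matrix, multiplied by $s=1/\ln(1/\beta)$. The analyst repeats the first row until it is answered, then the second, and so on.

Let $t_i$ be the time at which row $i$ is answered, with $t_0=0$. The Laplace mechanism gives a plan that answers all copies of any one row. So, if row $i$ is refused at time $t$, then $\mathrm{ref}_t=t-i+1$ and $\mathrm{opt}_t\le t_{i-1}$. By induction, (G3) forces

$$t_i\le(1+\eta)t_{i-1}+i\le i^2(1+\eta)^i\le eN^2<k.$$

On every database, the cache thus answers all $N$ rows with probability at least $1-\beta$. These rows have $\gamma_2\ge s\sqrt N$ by (F2).

Apply Lemma 8(a) to the whole interaction, with $U=\mathcal X$. Since $N\beta'\le c_0$, both events hold together with positive probability. Hence $s\sqrt N=O(\alpha)$, which proves the theorem. ∎

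*Proof of Theorem 4.*

**The code.** Let $p$ be a large prime, $d=p-2$, $H=2^d$ and $J=p^d$. Let $\mathbb G$ be the smallest $\mathbb F_p$-vector space with $|\mathbb G|\ge H^p$. Draw a uniformly random multilinear polynomial $F:\mathbb F_p^d\to\mathbb G$. Its values at the $H$ points of $\{0,1\}^d$ are independent and uniform. On any line, $F$ has degree at most $p-2$, so its values there sum to zero. Each point lies on $D=(J-1)/(p-1)\ge J/p$ lines.

**The workload.** There is one phase for each $z\in\{0,1\}^d$, in a fixed order. The phase contains one *list* for each line through $z$. The list has one query for each assignment of values in $\mathbb G$ to the other $p-1$ points of the line with sum $-F(z)$. A *cell* is a pair (point, value), and a query *uses* the $p-1$ cells of its assignment. The number of queries is $k=HD|\mathbb G|^{p-2}$, so $\log k=\Theta(p^3)$.

The domain consists of one shared block and one private block per list. Give each cell $c$ a distinct Hadamard row $\chi_c$ on the shared block. Give the queries of each list distinct Hadamard rows on that list's private block. Each block has the least power-of-two size that suffices, so $N\le4k$ and $\Lambda=O(p^3)$.

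Before scaling, a query equals $J^{-1/2}\sum\chi_c$ on the shared block, summed over the cells it uses. It equals its own row on its private block, and 0 elsewhere. We multiply all queries by $s=c'/(\sqrt p\,\Lambda)$, for a small constant $c'$.

**The plan.** The workload determines $F$, and exactly one query in each list agrees with $F$. The plan measures $J^{-1/2}\chi_c$ for the $J$ cells in the graph of $F$, and the private row of each agreeing query. These measurements have $\ell_2$ sensitivity at most $\sqrt2$. Each agreeing query is $s$ times a sum of $p$ of them. The Gaussian mechanism therefore answers all $A=HD$ agreeing queries with error $O(s\sqrt p\,\Lambda)\le1$, with probability at least $1-\beta$.

**The cache.** Let $\xi=H^{1/8}$, and draw $x\sim\mathcal D_{\mathcal X}$ independently of $F$. Apply Lemma 8(a) for each $F$. With probability at least $1-1/k$, the answered queries, before scaling, have $\gamma_2\le\Gamma:=O(\xi/s)$. This event has two consequences.

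First, at most $\Gamma^2$ queries are answered in each list, by (F2) applied to its private block.

Second, the answered queries use at most $W=pJ\Gamma^2$ cells. To see this, take a minimal subfamily that uses the same cells, and let $a$ be its size. Each member has a cell of its own, so the member-by-cell incidence matrix $E$ satisfies $EE^\top\succeq I$. Applying (F2) to the shared block gives $\sqrt{a/J}\le\Gamma$. Each member uses fewer than $p$ cells, which gives the bound.

We now count the lists that contain an answered query. During a phase, call a cell *old* if a query answered in an earlier phase used it. The lists of one phase use disjoint cells. So, on the event above, at most $W$ lists overall contain an answered query with a cell that is not old.

Call a list *prepaid* if one of its queries uses only old cells. Condition on $x$ and on the history before phase $z$, and suppose there are at most $W$ old cells. The value $F(z)$ is still uniform. At most $W/H$ points have more than $H$ old cells, and each such point is used by at most one list of the phase. For every other list, the assignments that use only old cells have at most $H^{p-1}$ distinct sums. Such a list is prepaid with probability at most $H^{p-1}/|\mathbb G|\le1/H$. Summing over the phases that start with at most $W$ old cells, the expected number of prepaid lists is at most $W+D$.

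The expected number of answered queries is therefore at most

$$\Gamma^2(2W+D)+1=O(p^2\Gamma^4D)=O(p^{16}H^{1/2}D).$$

For large $p$, this is at most $HD/\xi=A/\xi$. Some fixed $F$ and $x$ achieve at most this expectation. Finally, $\xi=2^{(p-2)/8}=2^{\Omega((\log k)^{1/3})}$. ∎
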